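# Dueling Convex Optimization with Adversarial Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a β-smooth convex function on $\mathbb R^d$ from pairwise comparisons. Each answer is correct with probability at least $1/2+\nu$, and an adaptive adversary may in addition flip any $B$ answers. Let $A=\beta D/\epsilon$, where $D$ bounds the squared initial distance to a minimizer. For $B=0$, Saha, Koren and Mansour showed that $\tilde O(dA/\nu^2)$ comparisons give an ε-optimal point. Recent accelerated methods reduce $A$ to $\sqrt A$, but protecting them by repetition multiplies their cost by $B$ and by $\log(1/\delta)$, where δ is the failure probability. We show that these costs are additive, up to a subpolynomial factor. Our algorithm is deterministic and uses
$$A^{o(1)}\left(\frac{d\sqrt A+\log(1/\delta)}{\nu^2}+\frac B\nu\right)$$
comparisons. Acceleration therefore survives when an $A^{-o(1)}$ fraction of all answers is adversarial. For fixed $\nu\le1/4$ and $32\le A\le d^2$, the bound is optimal up to the factor $A^{o(1)}$. We prove an analogous upper bound under strong convexity, and show that no such additive bound holds without smoothness.

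## 1. Introduction

In dueling convex optimization, a learner proposes two points and is told which has the smaller objective value. The model suits feedback from people, who often rank alternatives more easily than they score them. The errors in such feedback need not be independent. A rater may be careless for a stretch of time, or may answer falsely at the moments that matter most.

This is a particular problem for accelerated methods. Their momentum summarizes a long history, so one false gradient can misdirect many later steps. Checking every step as carefully as the final answer is expensive. We show how to obtain nearly the accelerated rate while paying very little for each false answer.

**Problem formulation (informal).** The learner must find an ε-optimal point of a fixed smooth convex function with probability $1-\delta$. Answers suffer from random noise with parameter ν and from at most $B$ adversarial flips. The case $B=0$ contains the stationary problem of Saha et al. (2021). Throughout, we write
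$$A=\frac{\beta D}{\epsilon},\qquad E=\frac B\nu+\frac{\log(1/\delta)}{\nu^2}.$$

**Our contributions.**

- For every integer $1\le k\le\log_2A$, we give an algorithm with query complexity
$$(Ck\log A)^{2k+3}\big(d\sqrt A/\nu^2+A^{1/(2k)}E\big)$$
(Thm. 10). A suitable $k$ makes this $A^{o(1)}(d\sqrt A/\nu^2+E)$. Earlier accelerated methods, combined with repetition, give the product $\tilde O(d\sqrt A\cdot E)$.
- For every fixed $\eta>0$, the rate $\tilde O(d\sqrt A)$ holds even with $dA^{1/2-\eta}$ adversarial answers (Thm. 5). In the original model with $B=0$, the confidence term $\log(1/\delta)$ becomes additive.
- For strongly convex functions with condition number κ, we obtain $\kappa^{o(1)}(d\sqrt\kappa\log(A)/\nu^2+E)$ (Thms. 8 and 10).
- We give lower bounds that nearly match the convex rate. Without smoothness, each adversarial flip costs $\Omega(\min\{d,1/\epsilon\})$ comparisons (Thm. 1).

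The algorithm nests accelerated methods. Each inner run minimizes $f$ over a ball. However long that run was, smoothness lets its output be checked from the gradient direction at a single point. Long runs are few, so their checks can be repeated many times.

**Related work.** Jamieson et al. (2012) studied comparisons under strong convexity. Saha et al. (2021) treated smooth convex functions, with $O(dA)$ exact comparisons or $O\big(\frac{dA}{\nu^2}\log\frac{dA}{\nu^2\delta}\big)$ noisy ones. Zhang & Li (2024) gave a cutting-plane method with $\tilde O(d^2)$ comparisons. Lobanov et al. (2024) obtained acceleration under strong convexity using exact line searches.

The closest results are the $\tilde O(d\sqrt A)$ bound of Richtárik & Mahran (2026), who handle random noise by majority votes, and the $O(d\sqrt A)$ bound of Lobanov (2026) for expected error under exact comparisons. The latter is optimal for $32\le A\le d^2$ by Dorn et al. (2026). We do not improve it for exact comparisons at constant confidence. Our gain is in the dependence on $B$ and δ.

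Search with a budget of lies is classical (Rivest et al., 1980). Corruptions have also been studied for finite dueling bandits (Agarwal et al., 2021), contextual search (Paes Leme et al., 2022), and regret in continuous dueling bandits (Cheng et al., 2024). We know of no earlier accelerated guarantee with a nearly additive cost for corruptions.

Several ingredients are borrowed. Acceleration from proximal or ball subproblems follows Monteiro & Svaiter (2013), Lin et al. (2015) and Carmon et al. (2020). Our damped momentum step is modeled on Lobanov (2026). The base case is the Frank–Wolfe argument of Levitin & Polyak (1966). Direction estimation combines hyperplane tessellations (Plan & Vershynin, 2014) with localization (Awasthi et al., 2017). Checking longer blocks more reliably is an idea from interactive coding (Schulman, 1992). There the two parties compare their histories. Our oracle keeps no history, so the checks must come from the geometry of $f$.

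## 2. Preliminaries and Problem Statement

**Notation.** Norms are Euclidean. The closed ball with center $c$ and radius $s$ is $\mathcal B(c,s)$, and $\mathcal B=\mathcal B(0,1)$. We write $\Pi_X$ for projection onto $X$, and $t_+=\max\{t,0\}$. The letter $C$ denotes a universal constant that may change between uses.

**Problem setup.** The function $f:\mathbb R^d\to\mathbb R$ is convex and has β-Lipschitz gradient. The learner knows β, $D$, and a point $x_1$ with $\|x_1-x^*\|^2\le D$ for some minimizer $x^*$.

The correct answer to a duel $(x,y)$ is $\mathbf 1(f(x)>f(y))$. The oracle first draws a bit that, conditionally on the past, is correct with probability at least $1/2+\nu$, where $\nu\in(0,1/2]$. An adversary then decides whether to flip it. The adversary knows $f$, the algorithm, the history and the bit, and makes at most $B$ flips in total.

**Objective.** The learner has a fixed budget of $T$ duels. Against every adversary, it must return $x$ with $f(x)-f(x^*)\le\epsilon$ with probability at least $1-\delta$. We count duels only, and make no claim about running time. We assume $A\ge4$.

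**Normalization.** Multiplying $f$ by a positive constant changes no duel. After translating and rescaling, we may take $x_1=0$, $D=\beta=1$ and $\epsilon=1/A$. Then
$$f\text{ is convex and 1-smooth},\qquad\|\nabla f\|\le3\ \text{ on }\mathcal B.\tag{1}$$
The lemmas of Secs. 4 and 5.1 assume only (1).

**Votes.** A *vote of length ℓ* repeats one duel ℓ times and returns the majority answer, breaking ties in a fixed way. The *damage* of a computation is the total length of its votes that return an incorrect answer.

## 3. What Errors Must Cost

The first part of the next theorem gives the benchmark for our algorithm. The second shows that an additive cost for flips depends on smoothness.

**Theorem 1.** *Let $\delta\le1/6$. The following bounds hold for randomized algorithms.*

*(a) If $A\ge32$, then $T=\Omega\big((d\min\{d,\sqrt A\}+B)/\nu\big)$. If also $\nu\le1/4$, then $T=\Omega(\nu^{-2}\log(1/\delta))$.*

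*(b) Let $d\ge3$ and $\epsilon\le1/6$. Minimizing 1-Lipschitz convex functions over $\mathcal B$ requires $T=\Omega(B\min\{d,1/\epsilon\})$, even when $\nu=1/2$.*

*Proof.* (a) Dorn et al. (2026, Thm. 2.1) prove that, for $A\ge32$, success probability $2/3$ on this class requires $d\min\{d,\sqrt A\}/4096$ exact function values. We can simulate a noisy duel by evaluating both points with probability $2\nu$, and tossing a fair coin otherwise. By Markov's inequality, stopping the simulation at $24\nu T$ values loses probability at most $1/6$. This gives the first term.

For the other terms, use $f_\pm(x)=\frac12\|x\mp e_1\|^2$. These have no common ε-optimal point. Let each bit be correct with probability exactly $1/2+\nu$.

Flipping each correct bit with probability $\nu/(1/2+\nu)$ turns the answers into fair coins, at an expected cost of $\nu T$ flips. If $T\le B/(4\nu)$, the budget suffices with probability at least $3/4$. The algorithm then fails on one of $f_\pm$ with probability at least $1/4$.

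Without flips, and for $\nu\le1/4$, the two transcript laws have KL divergence at most $16\nu^2T$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16\nu^2T}$.

(b) Assume $B\ge1$, and let $m=\min\{d,\lfloor1/(2\epsilon)\rfloor\}\ge3$. For $0\le j\le m$, define
$$f_j(x)=\max_{1\le i\le m,\ i\ne j}x_i-\frac1m\sum_{i=1}^mx_i.$$
For $j\ge1$ we have $f_j(e_j)\le-2\epsilon$, so an ε-optimal point has $f_j<0$. No point has this property for two indices.

Choose $j\in\{1,\dots,m\}$ uniformly. The adversary answers according to $f_0$ while its budget lasts. Each duel distinguishes $f_0$ from at most two of the $f_j$. If $T\le mB/12$, then along any run against $f_0$, at most $m/6$ indices need more than $B$ flips. The success probability is at most $1/6+1/m\le1/2$. ∎

## 4. Estimating Directions and Certifying Progress

Our first tool estimates a gradient direction even when $\Omega(d)$ answers are false. Set $c_0=1/500$.

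**Lemma 2.** *For $\xi\in(0,1/2)$ and $x\in\mathcal B$, there is a deterministic procedure* Direction$(x)$ *that makes $O(d\log(1/\xi))$ comparisons and returns a unit vector $h$. If fewer than $c_0d$ answers are incorrect, then $g=\nabla f(x)$ satisfies $\big\|g-\|g\|h\big\|\le\xi$.*

The proof is in Appendix A. We call such an $h$ *accurate*. It satisfies
$$\big|\langle g,v-v'\rangle-\|g\|\langle h,v-v'\rangle\big|\le2\xi\qquad(v,v'\in\mathcal B).\tag{2}$$

Now fix a compact convex set $X\subseteq\mathcal B$ and a center $c\in X$. Write $X_s=X\cap\mathcal B(c,s)$. For $\lambda>0$, let
$$P_\lambda=\arg\min_{v\in X}\Big\{f(v)+\frac{\|v-c\|^2}{2\lambda}\Big\},\qquad r_\lambda=\|P_\lambda-c\|.$$
The learner cannot compute $r_\lambda$, because duels do not reveal the scale of $f$. However, radii below $r_\lambda$ give well-conditioned problems, and radii above it give at least the progress of a proximal step.

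**Lemma 3.** *(a) If $0<s\le r_\lambda$, then $f$ has a minimizer $\bar x$ over $X_s$ with*
$$\langle\nabla f(\bar x),v-\bar x\rangle\ge\frac{s^2-\|v-c\|^2+\|v-\bar x\|^2}{2\lambda}\qquad(v\in X_s).$$
*(b) If $s\ge r_\lambda$, then*
$$\min_{X_s}f\le f(v)+\frac{(\|v-c\|^2-s^2)_+}{2\lambda}\qquad(v\in X).$$

The proof is in Appendix B. The following procedure tests a claimed minimizer $x\in X_s$, using nothing about how it was found.

> **Algorithm 1.** Certify$(X,c,s,x,\theta)$
>
> 1. Set $h\leftarrow$ Direction$(x)$ and $H=\{v\in X:\langle h,v-x\rangle\le0\}$.
> 2. Set $p=\Pi_H(c)$, and choose $q\in\arg\min_{v\in X_s}\langle h,v\rangle$.
> 3. If $\|c-p\|^2\ge s^2-\theta$, accept and return $(p,q)$. Otherwise reject.

**Lemma 4.** *Suppose $h$ is accurate and $\xi\le\theta$.*

*(a) If the test accepts, then $f(q)\le\min_{X_s}f+4\theta$, and*
$$\|p-q\|^2\le\theta,\qquad\langle c-p,v-p\rangle\le0\ \text{ for all }v\in X\text{ with }f(v)<f(q)-6\theta.\tag{3}$$

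*(b) Suppose $0<s\le r_\lambda$ and $f(x)\le\min_{X_s}f+\zeta$, where $\xi\le\zeta\le\theta/(6(1+\lambda)^3)$. Then the test accepts.*

*Proof.* Let $g=\nabla f(x)$.

(a) Every $v\in H\cap X_s$ satisfies $\|v-p\|^2\le\|v-c\|^2-\|p-c\|^2\le\theta$. This applies to both $x$ and $q$, so $\|q-x\|^2\le4\theta$. For $v\in X_s$, smoothness, (2) and convexity give
$$f(q)\le f(x)+\langle g,q-x\rangle+2\theta\le f(x)+\langle g,v-x\rangle+4\theta\le f(v)+4\theta.$$
In particular, $f(q)\le f(x)+4\theta$. If $v\in X$ and $f(v)<f(q)-6\theta$, then $\langle g,v-x\rangle\le f(v)-f(x)<-2\xi$. By (2), $v\in H$. The optimality condition for the projection now gives (3).

(b) Take $\bar x$ from Lem. 3(a), and put $\bar g=\nabla f(\bar x)$ and $e=\|x-\bar x\|$. Then $e^2/(2\lambda)\le\langle\bar g,x-\bar x\rangle\le\zeta$ and $\|g-\bar g\|\le e$. Since $x\in H$, we have $p\in X_s$. By (2) and Lem. 3(a),
$$\begin{aligned}
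2\xi\ge\langle g,p-x\rangle&\ge\frac{s^2-\|p-c\|^2}{2\lambda}+\frac{\|p-\bar x\|^2}{2\lambda}-\zeta-e\|p-\bar x\|-e^2\\
&\ge\frac{s^2-\|p-c\|^2}{2\lambda}-\zeta-\Big(1+\frac\lambda2\Big)e^2\\
&\ge\frac{s^2-\|p-c\|^2}{2\lambda}-(1+\lambda)^2\zeta .
\end{aligned}$$
Hence $s^2-\|p-c\|^2\le6(1+\lambda)^3\zeta\le\theta$. ∎

## 5. Noiseless Case: Nested Acceleration against Adversarial Flips

The theorems in this section take $\nu=1/2$. We carry out the analysis in terms of damage, so that it can be reused in Sec. 6.

### 5.1. $f$ is β-smooth and convex

**Algorithmic ideas.** A call at level $i$ solves a problem whose conditioning is $\lambda_i=N^{2i}/4$. It runs an accelerated method with about $N$ rounds. In each round, it bisects over radii and asks level $i-1$ to minimize $f$ over the corresponding balls. It keeps the largest radius whose answer passes Certify.

The adversary has two ways to spoil a call. It can corrupt the call's own votes, which grow longer with the level. Or it can make inner calls fail. A failed inner call can only shorten the accepted radius, so the adversary needs $N$ such failures. In either case, the price of spoiling a call grows by a factor $N$ per level, nearly as fast as the cost of running it.

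**Parameters.** Fix integers $k,w\ge1$ and $N\ge2$, and a target $\zeta_k\in(0,1]$. Set
$$\tau=\frac1{2N},\qquad\lambda_i=\frac{N^{2i}}4,\qquad w_i=wN^{\max\{i-1,0\}},$$
$$\theta_i=\frac{\zeta_i}{(80N)^2},\qquad\zeta_{i-1}=\frac{\theta_i}{6(1+\lambda_{i-1})^3},\qquad\xi=\frac{\zeta_0}{10},\qquad L=\Big\lceil\log_2\frac{16}{\zeta_0}\Big\rceil.$$
Thus $L=O(\log(1/\zeta_k)+k^2\log N)$.

> **Algorithm 2.** Solve$_i(X,x_0)$, for compact convex $X\subseteq\mathcal B$ and $x_0\in X$
>
> When this call uses Direction, directly or through Certify, each comparison is a vote of length $w_i$.
>
> **If $i=0$:** Start from $x=x_0$. Repeat $L$ times: set $h\leftarrow$ Direction$(x)$ and $x\leftarrow\arg\min_{v\in X}\langle h,v\rangle$. Return $x$.
>
> **If $i\ge1$:** Set $y\leftarrow x_0$. Run one *stage* for each $\Delta=2^{L-1}\zeta_i,\dots,2\zeta_i,\zeta_i$, and then return $y$.
>
> A stage sets $z\leftarrow y$ and $\rho=\frac12\sqrt{N\lambda_{i-1}\Delta}$, and repeats the following *round* $24N$ times.
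>
> 1. Set $c=y+\tau(z-y)$, $(s_-,s_+)=(0,2)$ and $(p,q)=(c,c)$.
> 2. Repeat $L$ times:
>    - Set $s=(s_-+s_+)/2$ and $x\leftarrow$ Solve$_{i-1}(X_s,c)$.
>    - If Certify$(X,c,s,x,\theta_i)$ accepts, set $s_-\leftarrow s$ and store its output as $(p,q)$. Otherwise set $s_+\leftarrow s$.
> 3. Let $u=(c-p)/\|c-p\|$, or $u=0$ if $p=c$. With $b=\langle u,y-z\rangle$, update
> $$z\leftarrow\Pi_X\Big(z-\frac{\rho^2}{\max\{\rho,b\}}\,u\Big).$$
> 4. Compare $y$ and $q$ by a vote of length $dw_i$. Let $y$ be the point reported to be better.

Whatever the answers are, every call returns a point of $X$.

**Theorem 5 (Adversarial flips: smooth convex functions).** *Let $\nu=1/2$ and $1\le k\le\log_2A$. With suitable parameters,* Solve$_k(\mathcal B,0)$ *returns an ε-optimal point against every adversary with $B$ flips, using at most*
$$(Ck\log A)^{2k+2}\big(d\sqrt A+A^{1/(2k)}B\big)$$
*duels.*

We first specify which calls are expected to succeed. A call Solve$_i(X,x_0)$ is *admissible* if $f$ has a minimizer $x^\circ$ over $X$ with the following property.

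- For $i=0$: $\langle\nabla f(x^\circ),v-x^\circ\rangle\ge\|v-x^\circ\|^2/(2\lambda_0)$ for all $v\in X$.
- For $i\ge1$: $\|v-x^\circ\|^2\le2\lambda_i(f(v)-f(x^\circ))$ for all $v\in X$ with $f(v)-f(x^\circ)>\zeta_i$.

We refer to $f(v)-f(x^\circ)$ as the *gap* of $v$. A call *fails* if it is admissible and its output has gap larger than $\zeta_i$. A round is *clean* if none of its $L$ calls to Solve$_{i-1}$ fails.

**Lemma 6 (One stage).** *Consider a stage of an admissible call at level $i\ge1$. Suppose that the call's own directions are accurate, that its votes in step 4 are correct, and that fewer than $N$ rounds of the stage are unclean. If $y$ has gap at most $2\Delta$ at the start, then it has gap at most Δ at the end.*

*Proof.* Write $\lambda=\lambda_{i-1}\ge1/4$ and $\theta=\theta_i$. Since $\Delta\ge\zeta_i$, we have $\theta\le(\tau/40)^2\Delta$.

Suppose the final gap exceeds Δ. Step 4 always keeps the better point, so every $y$ and every $q$ in the stage has gap larger than Δ. By admissibility, $\|z-x^\circ\|^2\le4N^2\lambda\Delta$ at the start.

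*Step 1: every round does limited harm.* The stored pair $(p,q)$ satisfies (3). This follows from Lem. 4(a), or holds trivially if no radius was accepted. Put $\sigma=\|c-p\|$. Every $v\in X$ with $f(v)<f(q)-6\theta$ then satisfies
$$\langle u,c-v\rangle\ge\sigma,\qquad\|c-v\|^2\ge\sigma^2+\|v-p\|^2.\tag{4}$$
Let $a=\langle u,z-x^\circ\rangle$. Taking $v=x^\circ$ in (4) gives
$$a\ge\langle u,z-c\rangle=-(1-\tau)b\ge-\max\{\rho,b\}.$$
The step in $z$ has length at most ρ, so the updated point $z'$ satisfies
$$\|z'-x^\circ\|^2-\|z-x^\circ\|^2\le\rho^2-\frac{2\rho^2a}{\max\{\rho,b\}}\le3\rho^2.\tag{5}$$
Throughout the stage, therefore, $\|z-x^\circ\|^2\le4N^2\lambda\Delta+72N\rho^2=22N^2\lambda\Delta$.

*Step 2: a clean round acts like a proximal step.* If $s\le r_\lambda$, the inner call is admissible by Lem. 3(a) and convexity. In a clean round, its output is accepted by Lem. 4(b). Hence the bisection ends with $s_+\ge r_\lambda$.

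Moving a point toward $c$ and using (1) gives
$$\min_{X_{s_-}}f\le\min_{X_{s_+}}f+3\cdot2^{1-L}\le\min_{X_{s_+}}f+\theta.$$
Combine this with Lem. 4(a), Lem. 3(b) and $\|q-c\|\le s_+$. We obtain
$$f(q)\le f(v)+\frac{(\|v-c\|^2-\|q-c\|^2)_+}{2\lambda}+5\theta\qquad(v\in X).\tag{6}$$
This also holds when $s_-=0$, since then $X_{s_-}=\{q\}$.

*Step 3: a clean round improves $y$ or $z$.* Call a round a *descent* if $f(q)\le f(y)-\tau\Delta/4$. We claim that every clean round that is not a descent has
$$a\ge2\max\{\rho,b\}.\tag{7}$$

First take $v_1=y+\frac\tau3(x^\circ-y)$. By convexity,
$$f(v_1)<f(y)-\tau\Delta/3<f(q)-\tau\Delta/12\le f(q)-6\theta.$$
Thus (4) gives $0\le\langle u,c-v_1\rangle=\frac\tau3(a-2b)$, so $a\ge2b$.

Next take $v_2=y+\tau(x^\circ-y)$. Then $f(q)-f(v_2)\ge\frac34\tau\Delta$ and $c-v_2=\tau(z-x^\circ)$. Step 1 gives $\|c-v_2\|\le\frac12\sqrt{22\lambda\Delta}$. From (4) and $\|p-q\|\le\sqrt\theta$, we get
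$$a\ge0,\qquad\sigma\le3\sqrt{\lambda\Delta},\qquad\|q-v_2\|\le3\sqrt{\lambda\Delta}.$$
It follows that
$$\begin{aligned}
\langle c-q,q-v_2\rangle&=\sigma(\tau a-\sigma)+\langle c-p,q-p\rangle-\langle q-p,q-v_2\rangle\\
&\le\frac{\tau^2a^2}4+6\sqrt{\theta\lambda\Delta}.
\end{aligned}$$
Apply (6) at $v=q+t(v_2-q)$, with $t=\sqrt{\theta/\Delta}\le1$. Here $f(q)-f(v)\ge\frac34t\tau\Delta$, and
$$\|v-c\|^2-\|q-c\|^2\le2t\langle c-q,q-v_2\rangle+9t^2\lambda\Delta.$$
Dividing by $t$ and using $\lambda\ge1/4$ gives
$$\frac34\tau\Delta\le\frac{\tau^2a^2}{4\lambda}+22\sqrt{\theta\Delta}\le\frac{\tau^2a^2}{4\lambda}+\frac58\tau\Delta.$$
Hence $a^2\ge\lambda\Delta/(2\tau)=4\rho^2$, which proves (7). By (5), such a round decreases $\|z-x^\circ\|^2$ by at least $3\rho^2$.

*Step 4: counting rounds.* Each descent lowers $f(y)$ by at least $\Delta/(8N)$, so there are fewer than $8N$ descents. At least $15N$ of the $24N$ rounds therefore satisfy (7). At the end of the stage,
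$$\|z-x^\circ\|^2\le4N^2\lambda\Delta+27N\rho^2-45N\rho^2=-\tfrac12N^2\lambda\Delta<0,$$
a contradiction. ∎

**Lemma 7 (Cost and resilience).** *(a) A failed call at level $i$ has damage at least $c_0dw_i$, counting the votes of all calls inside it.*

*(b) A call at level $k$ uses at most $(CL)^{2k+2}dwN^k$ duels.*

*Proof.* (a) We use induction on $i$. We may assume that the call's own votes have damage less than $c_0dw_i$. Then its own directions are accurate by Lem. 2, and its votes in step 4 are correct.

For $i=0$, we show that the call cannot fail. Put $G(v)=\langle\nabla f(x^\circ),v-x^\circ\rangle$, so that $2\|v-x^\circ\|^2\le G(v)\le6$ on $X$. Consecutive iterates $x,x'$ satisfy $\langle\nabla f(x),x'-x^\circ\rangle\le2\xi$ by (2). Thus
$$G(x')\le2\xi+\|x-x^\circ\|\,\|x'-x^\circ\|\le2\xi+\tfrac14\big(G(x)+G(x')\big).$$
After $L$ steps, $G\le6\cdot3^{-L}+4\xi$. By smoothness, the gap is at most $\frac54G\le\zeta_0$.

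For $i\ge1$, the initial gap is at most $6\le2^L\zeta_i$. If the call fails, Lem. 6 shows that some stage has at least $N$ unclean rounds. So at least $N$ disjoint inner calls fail. Their total damage is at least $Nc_0dw_{i-1}\ge c_0dw_i$.

(b) There are $(24NL^2)^{k-i}$ calls at level $i$. Each uses $O(dL^2w)$ duels of its own if $i=0$, and $O(NL^2\cdot dL\cdot wN^{i-1})$ if $i\ge1$. Summing over the levels gives the bound. ∎

*Proof of Theorem 5.* Take $\zeta_k=1/A$ and $N=\lceil(8A)^{1/(2k)}\rceil$. Then
$$\lambda_k\ge2A,\qquad N\le6A^{1/(2k)},\qquad N^k\le2^k\sqrt{8A},\qquad L=O(k\log A).$$
The top call is admissible, since $\|v-x^*\|^2\le4\le2\lambda_k\zeta_k$ on $\mathcal B$. By Lem. 7, it succeeds whenever the damage is less than $W$, and it uses at most $\Gamma W$ duels, where
$$W=c_0dwN^{k-1},\qquad\Gamma=N(CL)^{2k+2}.\tag{8}$$
An incorrect vote of length ℓ contains at least $\ell/2$ flips, so the damage is at most $2B$. Choose the least $w\ge1$ with $W>2B$. Then $W\le c_0dN^{k-1}+2B$, and the bound follows. ∎

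### 5.2. $f$ is α-strongly convex and β-smooth

Let $\kappa=\max\{\beta/\alpha,4\}$. Ordinary restarts would have to protect every phase against all $B$ flips. We instead let the radius grow as well as shrink, as Lobanov (2026) does for exact comparisons. A spoiled phase then undoes only a constant number of successful ones.

> **Algorithm 3.** Start with $c=x_1$ and $r=4\sqrt D$. Run $J=\lceil\log_2A\rceil$ phases, and then return $c$. In each phase:
>
> 1. Rescale $\mathcal B(c,r)$ to the unit ball, and run Solve$_k$ on it with $\zeta_k=2^{-13}/\kappa$ and $N=\lceil(4\kappa)^{1/(2k)}\rceil$. Let $x$ be the output in the original coordinates.
> 2. If $\|x-c\|\le r/2$, set $(c,r)\leftarrow(x,r/16)$. Otherwise set $r\leftarrow4r$.

**Theorem 8 (Adversarial flips: strongly convex functions).** *Let $\nu=1/2$ and $1\le k\le\log_2\kappa$. With a suitable $w$, Algorithm 3 returns an ε-optimal point against every adversary with $B$ flips, using at most*
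$$(Ck\log\kappa)^{2k+2}\big(d\sqrt\kappa\log A+\kappa^{1/(2k)}B\big)$$
*duels.*

*Proof.* Consider one phase in the rescaled coordinates. For the analysis, multiply $f$ by a positive constant so that $\max\{\beta',\frac13\max_{\mathcal B}\|\nabla f\|\}=1$, where β′ is the resulting value of β. Then (1) holds. We claim that the minimizer $x^\circ$ over $\mathcal B$ satisfies
$$\|v-x^\circ\|^2\le2\kappa\big(f(v)-f(x^\circ)\big)\qquad(v\in\mathcal B).$$
If $\beta'=1$, this follows from strong convexity. Otherwise $\|\nabla f\|\ge1$ throughout $\mathcal B$. Then $\|x^\circ\|=1$ and $\nabla f(x^\circ)=-tx^\circ$ for some $t\ge1$. The gap of $v$ is at least $1-\langle x^\circ,v\rangle\ge\frac12\|v-x^\circ\|^2$, which proves the claim.

Since $\lambda_k\ge\kappa$, every phase is admissible. Unless it fails, $\|x-x^\circ\|\le r/64$ in the original coordinates.

Let $\omega=4\|c-x^*\|/r$ and $\Phi=\log_4r+4\log_4\max\{1,\omega\}$. We always have $\Phi\ge\log_4(4\|c-x^*\|)$. Initially $\Phi=\log_4(4\sqrt D)$. There are three cases.

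- *A successful phase shrinks $r$.* Then $x^\circ$ is interior, so $x^\circ=x^*$. The new ω is at most 1, and Φ drops by at least 2.
- *A successful phase enlarges $r$.* Then $\|x^*-c\|\ge\|x^\circ-c\|\ge31r/64$. The change in Φ is at most $1-4\log_4(31/16)<-1/2$.
- *A phase fails.* Enlarging raises Φ by at most 1. Shrinking gives a new ω of at most $16(\omega+2)\le64\max\{1,\omega\}$, so Φ rises by at most 10.

If fewer than $J/42$ phases fail, Φ drops by at least $J/4$. Then $\|c-x^*\|^2\le2^{-J}D$, and $c$ is ε-optimal. By Lem. 7, the algorithm thus succeeds whenever the damage is less than $W$, and uses at most $\Gamma W$ duels, where
$$W=c_0dwN^{k-1}J/42,\qquad\Gamma=N(CL)^{2k+2},\qquad L=O(k\log\kappa).\tag{9}$$
Choose the least $w\ge1$ with $W>2B$. ∎

## 6. General Case: Noisy and Corrupted Feedback

Our algorithms do not need every vote to be correct. It suffices to control the total damage, so no union bound over votes is required.

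**Lemma 9.** *Suppose an algorithm uses at most $\Gamma W$ duels, all in votes of length at least $w$, and succeeds whenever its damage is less than $W$. If*
$$\nu^2w\ge16+4\log\Gamma\qquad\text{and}\qquad W\ge16E,$$
*then it succeeds with probability at least $1-\delta$.*

*Proof.* Call a vote of length ℓ *unlucky* if, before the adversary's flips, the number of correct bits minus the number of incorrect bits is at most $\nu\ell$. By the Azuma–Hoeffding inequality, this has conditional probability at most $e^{-\nu^2\ell/2}$.

An incorrect vote that is not unlucky contains at least $\nu\ell/2$ flips. So if $U$ is the total length of the unlucky votes, the damage is at most $U+2B/\nu\le U+W/2$.

For each vote,
$$\mathbb E\big[e^{\nu^2\ell\,\mathbf 1(\text{unlucky})/4}\mid\text{past}\big]\le1+e^{-\nu^2\ell/4}\le1+1/\Gamma.$$
There are at most $\Gamma W/w$ votes. Hence $\mathbb E\,e^{\nu^2U/4}\le e^{W/w}\le e^{\nu^2W/16}$. Markov's inequality gives $\Pr(U\ge W/2)\le e^{-\nu^2W/16}\le\delta$. ∎

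We can now state the main result.

**Theorem 10 (Noise and adversarial flips).** *Let $\nu\in(0,1/2]$, $B\ge0$ and $\delta\in(0,1)$. With a suitable $w$, the algorithms of Sec. 5 return an ε-optimal point with probability at least $1-\delta$ against every adversary, within the following budgets.*

*(a) For β-smooth convex $f$ and any integer $1\le k\le\log_2A$,*
$$T\le(Ck\log A)^{2k+3}\left[\frac{d\sqrt A}{\nu^2}+A^{1/(2k)}\left(\frac B\nu+\frac{\log(1/\delta)}{\nu^2}\right)\right].$$
*In particular, for $A\ge16$, one can take*
$$T\le e^{C\sqrt{\log A\,\log\log A}}\left(\frac{d\sqrt A+\log(1/\delta)}{\nu^2}+\frac B\nu\right).$$

*(b) If $f$ is also α-strongly convex, then for any integer $1\le k\le\log_2\kappa$,*
$$T\le(Ck\log\kappa)^{2k+3}\left[\frac{d\sqrt\kappa\log A}{\nu^2}+\kappa^{1/(2k)}\left(\frac B\nu+\frac{\log(1/\delta)}{\nu^2}\right)\right].$$

*Proof.* (a) In (8), we have $\log\Gamma=O(k\log A)$. The least $w$ that meets both conditions of Lem. 9 gives
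$$W=O\big(k\log A\cdot dN^{k-1}/\nu^2+E\big).$$
Multiplying by Γ proves the first bound. For the second, take $k=\lceil\sqrt{\log A/\log\log A}\,\rceil$.

(b) Apply the same argument to (9). ∎

**Remark 1.** The quantities ν, $B$ and δ enter the algorithms only through $w$. A learner with a given budget can take the largest $w$ that the budget allows. The guarantee then holds for every triple $(\nu,B,\delta)$ whose bound fits in that budget, and the learner need not know which triple applies.

**Remark 2.** With $B=0$, Thm. 10(a) replaces the bound $O\big(\frac{dA}{\nu^2}\log\frac{dA}{\nu^2\delta}\big)$ of Saha et al. (2021) by $A^{o(1)}(d\sqrt A+\log(1/\delta))/\nu^2$. To compare with the accelerated methods, fix ν and take either $B=d\sqrt A$ or $\delta=e^{-d\sqrt A}$. Protecting those methods by repetition gives a bound of $\tilde O(d^2A)$ duels. Thm. 10 gives $dA^{1/2+o(1)}$.

## 7. Conclusion and Perspective

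Adversarial errors and high confidence have nearly additive costs in smooth dueling convex optimization. For fixed $\nu\le1/4$, $\delta\le1/6$ and $32\le A\le d^2$, Thms. 1 and 10 determine the query complexity to be
$$d\sqrt A+B+\log(1/\delta),$$
up to a factor $A^{o(1)}$.

Three questions remain. Can this factor be reduced to a power of $\log A$, or to a constant? Is $\nu^{-2}$ necessary in the leading term, where Thm. 1 gives only $\nu^{-1}$? Finally, when $A\gg d^2$, cutting-plane methods are faster than acceleration. We do not know whether their rate is compatible with an additive cost for errors.

# Supplementary Material

## A. Proof of Lemma 2

**A fixed set of probes.** Let $u$ be uniform on the unit sphere. For unit vectors $a,a'$,
$$\Pr\big(\operatorname{sign}\langle a,u\rangle\ne\operatorname{sign}\langle a',u\rangle\big)=\angle(a,a')/\pi.$$
Choose $\mu=\mu(d)>0$ such that $\Pr(|\langle a,u\rangle|\le\mu)\le c_0$.

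Both families of events have VC dimension $O(d)$. For a family of VC dimension $V$, a sample of size $O(V)$ estimates all probabilities to any fixed accuracy, with positive probability (Vapnik & Chervonenkis, 1971). We can therefore fix unit vectors $u_1,\dots,u_M$, with $d\le M=O(d)$, whose empirical frequencies are within $c_0$ of all the probabilities above.

**One constant-accuracy estimate.** If $\|g\|\le\xi/2$, every unit vector is accurate. So assume $\|g\|>\xi/2$. Let $S$ be a symmetric matrix with eigenvalues in $[\xi/3,1]$. Put $a=Sg/\|Sg\|$ and $\gamma=\mu\xi^2/6$.

For each $j$, compare $x+\gamma Su_j$ with $x-\gamma Su_j$. By smoothness, the difference of their values is within $\gamma^2$ of $2\gamma\langle Sg,u_j\rangle$. Since $\|Sg\|>\xi^2/6$, the correct answer gives $\operatorname{sign}\langle a,u_j\rangle$ whenever $|\langle a,u_j\rangle|>\mu$. The observed answers thus differ from the sign pattern of $a$ in at most $3c_0M$ places.

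Choose a unit vector $a'$ whose sign pattern is closest to the observed answers. The patterns of $a$ and $a'$ differ in at most $6c_0M$ places. Hence
$$\|a-a'\|\le7\pi c_0<1/20.$$

**Refinement.** First use $S=I$ and set $h=a'$. The following invariant then holds with $t=1$: the vector $g$ is a positive multiple of $h+r$, where $r\perp h$ and $\|r\|\le t$.

While $t>\xi/3$, let $S$ multiply $h$ by $t$ and fix $h^\perp$. Compute $a'$ as above, replace $h$ by $S^{-1}a'/\|S^{-1}a'\|$, and halve $t$.

To check the invariant, use the old $h$ and $t$, and write $a=a_0h+a_\perp$ and $a'=a'_0h+a'_\perp$. Then $a_\perp/a_0=r/t$ and $a_0\ge1/\sqrt2$, so $a'_0>0.65$. Consequently,
$$\Big\|\frac{a'_\perp}{a'_0}-\frac rt\Big\|\le\frac{\|a'_\perp-a_\perp\|+|a'_0-a_0|}{a'_0}<\frac16.$$
The new direction is that of $h+ta'_\perp/a'_0$. This vector is within $t/6$ of $h+r$, which has norm at least 1. Its angle with $g$ is therefore acute, with sine at most $t/6$ and tangent at most $t/2$.

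After $O(\log(1/\xi))$ refinements, the angle is at most $\xi/3$. Since $\|g\|\le3$, the output is accurate. ∎

## B. Proof of Lemma 3

(a) The map $\lambda'\mapsto r_{\lambda'}$ is continuous, because the proximal minimizer is unique and $X$ is compact. It tends to 0 as $\lambda'\to0$. So $r_{\lambda'}=s$ for some $\lambda'\in(0,\lambda]$. Put $\bar x=P_{\lambda'}$. First-order optimality gives, for $v\in X$,
$$\langle\nabla f(\bar x),v-\bar x\rangle\ge\frac{\langle c-\bar x,v-\bar x\rangle}{\lambda'}=\frac{s^2-\|v-c\|^2+\|v-\bar x\|^2}{2\lambda'}.$$
For $v\in X_s$, the numerator is nonnegative. Hence $\bar x$ minimizes $f$ over $X_s$, and λ′ may be replaced by λ.

(b) The claim is immediate if $\|v-c\|\le s$. Otherwise, choose $t\in[0,1)$ with $(1-t)r_\lambda^2+t\|v-c\|^2=s^2$. The point $(1-t)P_\lambda+tv$ lies in $X_s$. By convexity and the definition of $P_\lambda$,
$$\min_{X_s}f-f(v)\le(1-t)\big(f(P_\lambda)-f(v)\big)\le(1-t)\frac{\|v-c\|^2-r_\lambda^2}{2\lambda}=\frac{\|v-c\|^2-s^2}{2\lambda}.$$
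∎
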